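# The Rarity of Recovery Balance in Matroids and in Linear Codes over a Fixed Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear code or a matroid is recovery balanced if all of its coordinates need the same expected number of uniform samples to be recovered. Bar-Lev, López, Matthews, and Salizzoni proved that, for large $n$, at most a proportion $4/n$ of the sparse paving matroids of each rank $0<k<n$ on $n$ elements are recovery balanced. They conjectured that almost no matroid is recovery balanced. We prove this conjecture, with the bound $2^{-n^2/2+O(n\log n)}$, and show that in almost every matroid the $n$ expectations are pairwise distinct. Nevertheless, the numbers of recovery balanced matroids and of all matroids have asymptotically equal logarithms. We also sharpen the bound for sparse paving matroids in each rank. Finally, over a fixed finite field, at most a proportion $(2+o(1))/n$ of the linear codes of length $n$ and dimension $n/2+o(n)$ are recovery balanced.

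## I. Introduction

In DNA-based storage, data is read by sampling encoded strands at random, and the cost of a request is the number of samples needed to serve it. This coverage depth problem was introduced in [1]. Recent work treats recovery of the whole message [2], [3], requests for several symbols [4], and nonuniform sampling [5]. We consider requests for one symbol under uniform, noiseless sampling.

Gruica et al. [6] showed that the expected recovery times of the coordinates of an $[n,k]_q$ code average to $k$. They called a code *recovery balanced* when these times are all equal. A systematic encoder of such a code gives no gain over uncoded storage, so it is natural to ask how common these codes are.

Bar-Lev, López, Matthews, and Salizzoni [7] extended the notion to matroids and proved that it is invariant under duality. They also proved that, for large $n$ and each $0<k<n$, at most a proportion $4/n$ of the sparse paving matroids of rank $k$ on $n$ elements are recovery balanced [7, Theorem 4]. They predicted that almost no matroid is recovery balanced, and noted that this would follow from the conjecture that almost all matroids are sparse paving [8]. They also pointed out that their count says nothing about representable matroids.

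In this paper we strengthen [7, Theorem 4] in three ways.

- **All matroids.** We remove the sparse paving hypothesis. For large $n$, at most a proportion $2^{-n^2/2+5n\log n}$ of all matroids on $n$ elements are recovery balanced. The same bound holds for every prescribed vector of expectations, and in that form the order $n^2$ of the exponent is optimal. Moreover, almost every matroid has $n$ distinct expectations (Theorem 4). In the other direction, the logarithm of the number of recovery balanced matroids is asymptotic to that of all matroids (Theorem 5).
- **Sparse paving matroids of given rank.** Let $n$ be large and $\kappa=\min\{k,n-k\}\ge1$. The proportion is $1/(n+1)$ for $\kappa=1$ and $O(n^{-2})$ otherwise. It is at most $\binom nk^{-(1/2-o(1))n}$ when $\kappa/\log n\to\infty$ (Theorem 3).
- **Linear codes.** For fixed $q$ and $k=n/2+o(n)$, the proportion of recovery balanced $[n,k]_q$ codes is at most $(2+o(1))/n$. We also find the exponential order of the typical imbalance (Theorem 7). This range of dimensions contains almost every subspace of $\mathbb F_q^n$.

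For matroids, we partition the class into blocks on which the vector of expectations is a sum of independent random vectors, and apply an inequality of Ferber, Jain, and Zhao [13]. To show that most blocks are large, we build on the enumeration results of Bansal, Pendavingh, and van der Pol [9]–[12]. For codes, we approximate the vector by a sum over dual codewords and estimate its fourth moment. Related moments of random binary codes were studied by Linial and Mosheiff [14].

Section II fixes the notation and recalls the results we use. Section III proves the basic anticoncentration estimate. Sections IV, V, and VI treat sparse paving matroids, arbitrary matroids, and linear codes, respectively.

## II. Notation and Definitions

Matroids are labelled and have ground set $[n]=\{1,\dots,n\}$; see [15] for background. We write $\log$ for the binary logarithm, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1=\mathbf 1_{[n]}$. We put $\binom d{\le\kappa}=\sum_{j\le\kappa}\binom dj$ and
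$$N_k=\binom nk,\qquad N=N_{\lfloor n/2\rfloor},\qquad \Lambda=N/n=\Theta(2^nn^{-3/2}).$$

### A. Recovery Profiles

**Definition 1.** Let $M=([n],r)$ be a matroid, and draw elements of $[n]$ independently and uniformly. Let $T_i(M)$ be the expected number of draws until $i$ lies in the closure of the drawn set. The vector $T(M)=(T_i(M))_{i\in[n]}$ is the *profile* of $M$. The matroid is *recovery balanced* if all entries of its profile are equal.

The profile $T(\mathcal C)$ of a linear code is that of the column matroid of a generator matrix. Its entries are the expectations $\mathbb E[\widetilde\tau_i(\mathcal C)]$ of [6]. In [7], balance is defined through numbers $A_i^M$, which equal $n-T_i(M)$ for non-loops. The two definitions agree, since under both a matroid with a loop is balanced only if it has rank zero.

**Conjecture 1** ([7, Section V]). The proportion of matroids on $[n]$ that are recovery balanced tends to zero.

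### B. Circuit-Hyperplanes and the Johnson Graph

Let $0<k<n$. The vertices of the Johnson graph $J(n,k)$ are the $k$-subsets of $[n]$, and two are adjacent when they share $k-1$ elements. This graph is vertex-transitive of degree $k(n-k)$. A family of pairwise nonadjacent vertices is *stable*. We write $I(V)$ for the number of stable subsets of a family $V$, and $I(n,k)$ for the number of all stable sets.

The *non-bases* of a rank-$k$ matroid $M$ are its dependent $k$-sets. Let $W(M)$ be the family of circuit-hyperplanes of $M$, and let $U(M)$ be the family of its other non-bases.

**Lemma 1** ([15, §1.5], [11, Lemmas 1.2 and 2.2]). Let $K$ be the family of non-bases of a rank-$k$ matroid $M$.

(a) $W(M)$ consists of the members of $K$ with no neighbour in $K$. The map $M\mapsto K$ is a bijection from the sparse paving matroids of rank $k$ to the stable sets.

(b) Removing a member of $W(M)$ from $K$, or adding a $k$-set with no neighbour in $K$, gives the family of non-bases of a rank-$k$ matroid. The removal of $X$, called *relaxation*, raises $r(X)$ by one and changes no other rank.

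**Lemma 2** ([16]). For each $c\in\mathbb Z_n$, the family $\Gamma_c$ of $k$-sets whose elements sum to $c$ modulo $n$ is stable. Hence $I(V)\ge2^{|V|/n}$ for every family $V$ of $k$-sets.

Let $m(n)$ and $\mathrm{sp}(n)$ be the numbers of matroids and of sparse paving matroids on $[n]$.

**Theorem 1** ([9]–[11]). The following hold for large $n$, uniformly in $0<k<n$.

(a) There are $2^{o(\Lambda)}$ families of $k$-sets, called *containers*, each of size at most $2N_k/n+o(\Lambda)$, such that every stable set lies in a container.

(b) Let $\zeta=57N(\log n)^2/n^2$. Among the rank-$k$ matroids without loops or coloops, one can discard at most $2^{-\zeta}I(n,k)$ so that $U(M)$ takes at most $2^{5\zeta\log n}=2^{o(\Lambda)}$ values on the rest.

(c) $\log m(n)=(1+o(1))\log\mathrm{sp}(n)$.

In the numbering of the arXiv version of [11], part (a) comes from Lemmas 2.5 and 2.7, and part (b) is Lemma 3.6 together with the count in the proof of Lemma 3.5. Part (c) is the main result of [10]. Lemma 2 and part (a) give
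$$N_k/n\le\log I(n,k)\le 2N_k/n+o(\Lambda),\tag{1}$$
so $\Lambda\le\log\mathrm{sp}(n)=O(\Lambda)$.

## III. The profile under relaxation

For $S\subseteq[n]$ and $0<s<n$, set
$$u_S=\mathbf 1_S-\frac{|S|}{n}\mathbf 1,\qquad \omega_s=\frac{n^2}{s(n-s)\binom ns}.$$
We begin with a vector form of [7, Lemma 2].

**Lemma 3.** Every matroid $M=([n],r)$ satisfies
$$T(M)=r([n])\,\mathbf 1+\sum_{0<|S|<n}\omega_{|S|}\,r(S)\,u_S.$$

*Proof.* The set of drawn elements passes through a given $s$-set with probability $1/\binom ns$. It then stays there for $n/(n-s)$ draws on average. Therefore
$$T_i(M)=\sum_{S\not\ni i}\frac{r(S\cup\{i\})-r(S)}{\binom{n-1}{|S|}}.\tag{2}$$
Let $0<|S|=s<n$. If $i\in S$, the coefficient of $r(S)$ in (2) is $1/\binom{n-1}{s-1}=\omega_s(1-s/n)$. Otherwise it is $-1/\binom{n-1}s=-\omega_ss/n$. The coefficient of $r([n])$ is $1$. ∎

**Remark 1.** By (2), $T(M)/n$ is the Shapley value [17] of the rank function. Replacing $S$ by $[n]\setminus(S\cup\{i\})$ gives the duality identity of [7] in the form $T(M)+T(M^*)=n\mathbf 1$. Compare the duality of erasure EXIT functions in [18].

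For the rest of this section, fix $0<k<n$ and put $\kappa=\min\{k,n-k\}$. Let $\mathcal M$ be either the class of all rank-$k$ matroids on $[n]$ or the class of sparse paving ones.

**Lemma 4.** For each $c\in\mathbb Z_n$, the class $\mathcal M$ has a partition into blocks $\{M_P:P\subseteq F\}$. Here $F\subseteq\Gamma_c$ depends on the block, $W(M_P)\cap\Gamma_c=P$, and
$$T(M_P)=T(M_\varnothing)-\omega_k\sum_{X\in P}u_X.$$

*Proof.* Put two matroids in the same block if relaxing all their circuit-hyperplanes in $\Gamma_c$ gives the same matroid $M_\varnothing$. Let $K_0$ be the family of non-bases of $M_\varnothing$. Every member of $K_0\cap\Gamma_c$ has a neighbour in $K_0$.

Let $F$ consist of the sets in $\Gamma_c\setminus K_0$ with no neighbour in $K_0$. Since $\Gamma_c$ is stable, Lemma 1 shows that the block consists exactly of the matroids with non-bases $K_0\cup P$, for $P\subseteq F$. These families are either all stable or all not stable. The formula follows from Lemmas 1(b) and 3. ∎

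We use the following case of a Halász-type inequality.

**Theorem 2** ([13, Theorem 1.11]). Let $\ell\ge2$ be even. Suppose that a finite list of real vectors contains $\ell$ disjoint sublists, each consisting of $d$ linearly independent vectors. Then the sum of a uniformly random sublist takes any given value with probability at most $\ell^{-d/2}$.

**Proposition 1.** Let $h\ge8n^2$, and let $1\le d\le n$ be an integer with $\binom d{\le\kappa}\le h/(2n)$. For every $v\in\mathbb R^n$, the proportion of $M\in\mathcal M$ with $|W(M)|\ge h$ and $T(M)=v$ is at most
$$n\left(\frac{h}{4n^2}\right)^{-d/2}.$$

*Proof.* First we show that among more than $\binom d{\le\kappa}$ distinct $k$-sets $X$, there are $d$ whose vectors $u_X$ are linearly independent. The argument is Odlyzko's [19]. If there are not, the indicator vectors of these sets and of their complements lie in a subspace of dimension at most $d$. Restriction to some $d$ coordinates is injective on this subspace. It therefore contains at most $\binom d{\le\kappa}$ zero-one vectors of weight $\kappa$, a contradiction.

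Choose an even $\ell$ between $h/(4n^2)$ and $h/(2n^2)$, and consider a block of Lemma 4 with $|F|\ge h/n$. We can greedily extract from $F$ a total of $\ell$ disjoint subfamilies, each giving $d$ independent vectors, because more than $h/(2n)$ sets remain before each step. By Theorem 2, at most a proportion $\ell^{-d/2}$ of the block has profile $v$.

If $|W(M)|\ge h$, then $|W(M)\cap\Gamma_c|\ge h/n$ for some $c$, and for this $c$ the block of $M$ has $|F|\ge h/n$. Summing over the $n$ values of $c$ finishes the proof. ∎

## IV. Sparse paving matroids

The uniform matroid of rank $k$ has profile $k\mathbf 1$. By Lemmas 1 and 3, the sparse paving matroid with non-bases $D$ therefore has profile
$$k\mathbf 1-\omega_k\sum_{X\in D}u_X.\tag{3}$$
As in [7, Corollary 1], it is recovery balanced exactly when $D$ is *regular*, meaning that all elements of $[n]$ lie in equally many members of $D$. Let $\pi(n,k)$ be the proportion of stable sets of $J(n,k)$ that are regular.

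**Theorem 3.** Let $n$ be sufficiently large, $0<k<n$, and $\kappa=\min\{k,n-k\}$.

(a) $\pi(n,k)=1/(n+1)$ if $\kappa=1$, and $\pi(n,k)=O(n^{-2})$ uniformly for $\kappa\ge2$.

(b) $\displaystyle\pi(n,k)\le\binom nk^{-\left(\frac12-\frac{6\log n}{\kappa}\right)n}$.

*Proof.* By complementation we may assume $k=\kappa$.

(a) For $k=1$ there are $n+1$ stable sets, and only the empty one is regular.

For $k=2$ the stable sets are the matchings of the complete graph, and the regular ones are empty or perfect. The empty matching contributes $O(n^{-2})$. Two edges can be deleted from a perfect matching in $\binom{n/2}2$ ways, and each result has three completions. So perfect matchings also contribute $O(n^{-2})$.

Let $k\ge3$ and let $D$ be regular. A maximal stable set containing $D$ has at least $N_k/(k(n-k)+1)$ members $X$, and $D\triangle\{X\}$ is stable for each of them. The profile of this new stable set is $k\mathbf 1\pm\omega_ku_X$, which determines $X$ up to complementation. Hence
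$$\pi(n,k)\le\frac{2(k(n-k)+1)}{N_k}=O(n^{-2}).$$

(b) Put $x=(\log n)/k$. We may assume $x<1/12$, as otherwise the bound is trivial. Note that $N_k\ge2^k=n^{1/x}\ge n^{12}$.

As in [7], we separate small and large stable sets at $h=N_k/n^3$. At most $2^{nh}$ families have fewer than $h$ members. By (1), they account for a proportion at most $2^{-N_k/(2n)}\le N_k^{-n}$.

For the others, take $d=\lceil(1-5x)n\rceil$ and $p=k/n\le1/2$. The binomial distribution gives
$$\binom d{\le k}p^k(1-p)^{d-k}\le1,\qquad N_k\,p^k(1-p)^{n-k}\ge\frac1{n+1}.$$
Since $p(n-d)\ge5\log n-1$, it follows that
$$\binom d{\le k}\le(n+1)N_ke^{-p(n-d)}\le \frac{N_k}{2n^4}=\frac h{2n}.$$
Also $h/(4n^2)\ge N_k/n^6\ge N_k^{1-6x}$. Proposition 1 now yields
$$\pi(n,k)\le N_k^{-n}+nN_k^{-(1-11x)n/2}\le N_k^{-(1-12x)n/2},$$
where the last step uses $N_k^{xn/2}\ge n^{n/2}\ge2n$. ∎

## V. Arbitrary matroids and proof of Conjecture 1

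A set *separates* two elements if it contains exactly one of them. We will show that, in nearly every matroid, every pair of elements is separated by many circuit-hyperplanes. The decomposition of the Johnson graph in the next lemma, and the idea of adding separating sets to a stable set, come from [12, §3.3]. We combine them with a bound on the size of a random stable set.

**Lemma 5.** Let $n$ be large, $0<k<n$, and $i\ne j$. Let $V$ be either the family of $k$-sets avoiding $i$, or the family of $k$-sets not separating $i$ and $j$. Then $I(V)\le2^{-\Lambda/25}\,\mathrm{sp}(n)$.

*Proof.* If $N_k\le N/3$, this follows from (1). Assume $N_k>N/3$, so that $k=n/2+O(\sqrt n)$.

In the first case $V$ induces $J(n-1,k)$. In the second it induces the disjoint union of $J(n-2,k)$ and $J(n-2,k-2)$. Consider one of these components, with $N'=\Theta(N)$ vertices. We claim that each vertex belongs to a uniformly random stable set of the component with probability at most $(1+o(1))/n$.

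Fix $\varepsilon>0$ and a container $A$ for the component, so that $|A|\le2N'/n+o(\Lambda)$. In a uniformly random stable subset of $A$, each vertex is present with conditional probability at most $1/2$, whatever the status of the other vertices. The size of this subset is thus stochastically dominated by $\mathrm{Bin}(|A|,1/2)$. By Hoeffding's inequality, at most $2^{-\Omega(\Lambda)}I(A)$ stable subsets of $A$ have more than $N'/n+\varepsilon\Lambda$ members.

Sum over the $2^{o(\Lambda)}$ containers, bounding each $I(A)$ by the number of stable sets of the component. Only a proportion $2^{-\Omega(\Lambda)}$ of those stable sets have more than $N'/n+\varepsilon\Lambda$ members. As $\varepsilon$ is arbitrary, their mean size is at most $(1+o(1))N'/n$. Vertex-transitivity proves the claim.

Now let $D$ be a uniformly random stable subset of $V$. Let $F(D)$ be the family of $k$-sets outside $V$ with no neighbour in $D$. A set $X\notin V$ has $(1/2+o(1))n$ neighbours in each component, and the parts of $D$ in different components are independent. Hence $X\in F(D)$ with probability at least $1/4-o(1)$.

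There are $(1/2+o(1))N_k$ sets outside $V$, so $\mathbb E|F(D)|\ge(1/24-o(1))N$. By Lemma 2 and Jensen's inequality,
$$\mathrm{sp}(n)\ge I(n,k)=\sum_DI(F(D))\ge I(V)\,2^{(1/24-o(1))\Lambda}.\qquad∎$$

**Proposition 2.** Let $n$ be large and $h=2^n/n^3$. In all but a proportion $2^{-h}$ of the matroids on $[n]$, every pair of elements is separated by at least $h$ circuit-hyperplanes.

*Proof.* Summing the first case of Lemma 5 over the ranks gives $\mathrm{sp}(n-1)\le n2^{-\Lambda/25}\mathrm{sp}(n)$. By Theorem 1(c), it follows that $m(n-1)\le2^{-\Omega(\Lambda)}m(n)$. At most $2n\,m(n-1)$ matroids on $[n]$ have a loop or a coloop, so these form a proportion $2^{-\Omega(\Lambda)}$. The matroids discarded in Theorem 1(b), over all ranks, form a proportion at most $2^{-\zeta}$.

Among the remaining matroids, consider those of rank $k$ in which a given pair is separated by fewer than $h$ circuit-hyperplanes. Let $V$ be the family of $k$-sets not separating this pair. Such a matroid is determined by $U(M)$, $W(M)\cap V$, and $W(M)\setminus V$. By Theorem 1(b) and Lemma 5, their number is at most
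$$2^{o(\Lambda)}\cdot2^{-\Lambda/25}\mathrm{sp}(n)\cdot2^{nh}\le2^{-\Omega(\Lambda)}m(n),$$
since $nh=o(\Lambda)$. Sum over ranks and pairs, and note that $h=o(\zeta)$. ∎

We can now prove our main result, which implies Conjecture 1.

**Theorem 4.** Let $n$ be sufficiently large, and let $M$ be chosen uniformly among all matroids on $[n]$.

(a) The probability that $M$ is recovery balanced is at most $2^{-n^2/2+5n\log n}$. The same bound holds for $\Pr[T(M)=v]$, for every $v\in\mathbb R^n$.

(b) With probability at least $1-n^52^{-n/2}$, the numbers $T_1(M),\dots,T_n(M)$ are pairwise distinct.

*Proof.* Put $h=2^n/n^3$.

(a) Take $d=\lfloor n-1-4\log n\rfloor$, so that $\binom d{\le\kappa}\le2^d\le h/(2n)$ for every $\kappa$. By Lemma 3, a recovery balanced matroid of rank $k$ has profile $k\mathbf 1$. Apply Proposition 1 in each rank, with target $k\mathbf 1$ or $v$, and use Proposition 2 for the matroids with $|W(M)|<h$. The probability in question is at most
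$$2^{-h}+n\,2^{-(n-2-5\log n)(n-2-4\log n)/2}\le2^{-n^2/2+5n\log n}.$$

(b) Fix $i\ne j$ and $c\in\mathbb Z_n$. Consider a block of Lemma 4 in which at least $h/n$ members of $F$ separate $i$ and $j$. For each such member $X$ we have $(u_X)_i-(u_X)_j=\pm1$. By Theorem 2 with $d=1$, the equality $T_i=T_j$ holds on at most a proportion $\sqrt{2n/h}$ of the block.

For every pair, a matroid satisfying Proposition 2 lies in such a block for some $c$. So two entries of the profile coincide with probability at most
$$2^{-h}+n\binom n2\sqrt{2n/h}\le n^52^{-n/2}.\qquad∎$$

**Remark 2.** By (2), each $T_i(M)/n\in[0,1]$ is an integer combination of the integrals $\int_0^1p^s(1-p)^{n-1-s}dp$. It is therefore a multiple of $1/\mathrm{lcm}(1,\dots,n)$, and there are only $2^{O(n^2)}$ profiles. With Theorem 4(a), this shows that the most frequent profile has probability $2^{-\Theta(n^2)}$.

We do not know whether recovery balance itself has probability at least $2^{-O(n^2)}$. We prove the following weaker lower bound.

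**Theorem 5.** The number of recovery balanced sparse paving matroids on $[n]$ is $m(n)^{1-o(1)}$.

*Proof.* Choose $k$ maximizing $I(n,k)$. By (1) we have $n/3\le k\le2n/3$ for large $n$, and by Theorem 1(c) we have $I(n,k)=m(n)^{1-o(1)}$. Identify $[n]$ with $\mathbb Z_n$. We first find a family $R$ of $(1-o(1))N_k/n$ sets whose $n$ translates are pairwise disjoint and have no edges between them.

Let $g\in\mathbb R^n$ be a standard Gaussian vector. Put $g(X)=\sum_{i\in X}g_i$ and $L=\log n$, and let $R$ consist of the $k$-sets $X$ with
$$g(X)>g(X+j)+2L\quad\text{for all }j\ne0.$$
With probability $1-o(1/n)$ we have $\max_i|g_i|\le L$. In that event the translates of $R$ have the required property. Indeed, suppose that $X$ and $X'$ are equal or adjacent, and that $X$ and $X'+j$ lie in $R$ for some $j\ne0$. Then
$$g(X)-g(X')+g(X'+j)-g(X+j)>4L,$$
although each of the two differences is at most $2L$.

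We next estimate $|R|$. For a random $k$-set $X$ and $j\neq0$, the mean of $|X\setminus(X+j)|$ is $k(n-k)/(n-1)\ge2n/9$. By Azuma's inequality for random permutations, all but $o(N_k)$ sets satisfy $|X\setminus(X+j)|\ge n/5$ for every $j\ne0$. Fix such an $X$.

The cone $Q=\{g:g(X)\ge g(X+j)\text{ for all }j\}$ has Gaussian measure at least $1/n$, since its cyclic shifts cover $\mathbb R^n$. Put $b=(11L/n)\mathbf 1_X$. If $g\in Q+b$, then $X\in R$. Therefore
$$\Pr[X\in R]\ge\mathbb E\big[1_Q(g)\,e^{-\langle g,b\rangle-\|b\|^2/2}\big]\ge\frac{1-o(1)}n,$$
because $\langle g,b\rangle\le L\|b\|=o(1)$ with probability $1-o(1/n)$. Hence some $g$ with $\max_i|g_i|\le L$ gives $|R|\ge(1-o(1))N_k/n$. Fix this $R$.

Apply Shearer's entropy inequality [20] to a uniformly random stable set of $J(n,k)$ and to the images of $R$ under all permutations of $[n]$. Each vertex lies in a fraction $|R|/N_k$ of these images, so
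$$\log I(R)\ge\frac{|R|}{N_k}\log I(n,k).$$
The degree vector $\sum_{X\in D}\mathbf 1_X$ of a stable set $D$ takes at most $2^{n^2}$ values. Thus at least $2^{-n^2}I(R)$ stable subsets of $R$ share one degree vector. For any choice of $D_0,\dots,D_{n-1}$ among them, the union $\bigcup_j(D_j+j)$ is stable and regular. Different choices give different unions. By (3), we obtain at least $2^{-n^3}I(R)^n\ge I(n,k)^{1-o(1)}$ recovery balanced matroids. ∎

## VI. Linear codes over a fixed field

For fixed length and large $q$, most codes are MDS and hence recovery balanced [7]. In this section $q$ is fixed, $n\to\infty$, and $k=n/2+o(n)$. Implied constants may depend on $q$. Let $H$ be the binary entropy function in natural units, and put
$$a=q^{-1/2},\qquad\lambda=\frac{1+a}2,\qquad\theta=\frac{1-a}2,\qquad B=1+\frac q{\sqrt{q-1}}.$$

**Lemma 6.** We have $H(\theta)+\theta\ln(q-1)>\frac12\ln q$ and $B^{2\theta}<\sqrt q$.

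*Proof.* The two sides of the first inequality differ by $\ln2-a\ln(1+1/a)$. This is positive by Bernoulli's inequality.

For $q=2,3,4$, the number $B^{2\theta}$ is less than $1.39$, $1.62$, and $1.82$, respectively. For $q\ge5$ we have $aB=a+(1-a^2)^{-1/2}\le1+a+a^2$ and $1-a^2<\ln(1/a)$. Hence
$$(1-a)\ln(aB)\le a(1-a^2)<a\ln(1/a),$$
which rearranges to $B^{1-a}<1/a$. ∎

Let $G\in\mathbb F_q^{k\times n}$ be uniformly random, let $r(S)$ be the rank of its columns indexed by $S$, and put
$$\Delta=\sum_{0<|S|<n}\omega_{|S|}\,r(S)\,u_S.$$
If $G$ has rank $k$ and generates $\mathcal C$, then $\Delta=T(\mathcal C)-k\mathbf 1$ by Lemma 3. By symmetry, $\mathbb E\Delta=0$.

Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. We expand $\Delta$ in the characters $G\mapsto\chi(\operatorname{tr}(Z^{\top}G))$, for $Z\in\mathbb F_q^{k\times n}$. The rank function on $k\times s$ matrices is invariant under row and column operations. Its Fourier coefficient at a matrix of rank $j$ is therefore a real number $\rho_s(j)$, the same for all such matrices.

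Suppose that $Z$ has rank $j\ge1$ and that its nonzero columns form a set $R$ of size $t$. Only sets $S\supseteq R$ contribute to $\widehat\Delta(Z)$. For $t\le s<n$, the sum of $u_S$ over the $s$-sets containing $R$ is $\binom{n-t-1}{s-t}u_R$. Hence
$$\widehat\Delta(Z)=b_j(t)\,u_R,\qquad b_j(t)=\sum_{s=t}^{n-1}\frac{n^2}{s(n-t)}\,\frac{\binom st}{\binom nt}\,\rho_s(j).\tag{4}$$

Fix a small $\delta>0$, and call a weight $t$ *central* if $|t-\theta n|\le\delta n$. Let $Y$ be the part of the expansion with $j=1$ and $t$ central.

**Lemma 7.** For every fixed small $\delta>0$, the number $\mu=\mathbb E\|Y\|^2$ equals $\lambda^{n+o(n)}$, and $\mathbb E\|\Delta-Y\|^2\le e^{-\Omega(n)}\mu$.

*Proof.* Let $\mathcal E(j,t)$ be the sum of $\|\widehat\Delta(Z)\|^2$ over all $Z$ of rank $j$ with $t$ nonzero columns. By Parseval's identity, it suffices to estimate these $O(n^2)$ numbers. Put
$$\beta_j(s,t)=\binom st(1-q^{-j})^tq^{-j(s-t)},\qquad p_j(s,t)=\beta_j(s,t)\,\frac{\binom st}{\binom nt}.$$

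*Upper bound.* A random $k\times s$ matrix fails to have full rank with probability at most $q^{-|s-k|}$. Its rank thus has variance at most $n^2q^{-|s-k|}$. By Parseval's identity, this also bounds the sum of $\rho_s(j)^2$ over all $k\times s$ matrices of rank $j$.

The row space of a random such matrix is distributed as that of a random $j\times s$ matrix conditioned on full rank. The latter event has probability more than $1/4$. So at most a proportion $4\beta_j(s,t)$ of these matrices have exactly $t$ nonzero columns. The number of rank-$j$ matrices with $t$ nonzero columns is multiplied by $\binom nt/\binom st$ when the width grows from $s$ to $n$. Applying the Cauchy–Schwarz inequality to (4), we get
$$\mathcal E(j,t)\le n^{O(1)}\max_{t\le s\le n}q^{-|s-k|}\,p_j(s,t).\tag{5}$$

Let $S,S'$ be independent uniform $s$-sets, and keep each element of $S$ with probability $1-q^{-j}$. Then $\sum_tp_j(s,t)$ is the probability that all kept elements lie in $S'$. This equals $\mathbb E\,q^{-j|S\setminus S'|}=\mathbb E\,a^{j|S\triangle S'|}$.

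Write $s=(1/2+\sigma)n$. A set containing each element independently with probability $s/n$ has size $s$ with probability at least $1/(n+1)$. Comparing with two such sets gives
$$p_j(s,t)\le(n+1)^2\Big(\frac{1+a^j}2+2\sigma^2(1-a^j)\Big)^n.\tag{6}$$
The base in (6) is largest for $j=1$. Since $(1-a)/(1+a)=\tanh(\frac14\ln q)\le\frac14\ln q$, it is at most $\lambda(1+\sigma^2\ln q)\le\lambda q^{|\sigma|/2}$. Thus each term in (5) is at most $\lambda^{n+o(n)}q^{-|\sigma|n/2}$. In particular, $\mu\le\lambda^{n+o(n)}$.

For any fixed $\varepsilon>0$, the terms with $|\sigma|\ge\varepsilon$ are at most $\lambda^ne^{-\Omega(n)}$. If $\varepsilon$ is small, the same holds for $|\sigma|<\varepsilon$ and $j\ge2$, since the base in (6) is then at most $(1+a^2)/2+2\varepsilon^2<\lambda$.

It remains to consider $j=1$ and $|\sigma|<\varepsilon$. By Stirling's formula, $n^{-1}\ln p_1(s,t)$ is, up to a uniform $o(1)$, a continuous function of $(s/n,t/n)$ on a compact triangle. At $s/n=1/2$ and $t/n=x$, this function is
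$$\psi(x)=H(2x)-H(x)+x\ln(q-1)-\tfrac12\ln q.$$
Its derivative
$$\psi'(x)=\ln\frac{(q-1)(1-2x)^2}{4x(1-x)}$$
is strictly decreasing on $(0,1/2)$ and vanishes at $\theta$. Substitution gives $\psi(\theta)=\ln\lambda$. So, for $\varepsilon$ small in terms of $\delta$, the terms with $t$ not central are also at most $\lambda^ne^{-\Omega(n)}$.

*Lower bound.* Let $g_1$ be the first column of a random $k\times s$ matrix, and let $V$ be the span of the other columns. The rank is $\dim V+1-1_{\{g_1\in V\}}$. Testing against the character of the top left entry gives
$$\rho_s(1)=-\mathbb E\big[q^{\dim V-k}\,1_{\{V\subseteq e_1^\perp\}}\big]<0.$$
For $s=k$, the event $V=e_1^\perp$ has probability at least $q^{-(k-1)}/4$. Hence $|\rho_k(1)|\ge q^{-k}/4$.

All terms of $b_1(t)$ have the same sign, so we may keep only $s=k$. There are $\binom nt(q-1)^{t-1}(q^k-1)$ rank-one matrices with $t$ nonzero columns. For $t=\lfloor\theta n\rfloor$, we obtain
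$$\mu\ge\mathcal E(1,t)=\Omega(p_1(k,t)),\qquad p_1(k,t)=\lambda^{n+o(n)}.\qquad∎$$

To show that $\|Y\|^2$ is concentrated, we use the following case of the sharp hypercontractive inequality for biased bits.

**Theorem 6** ([21]; see also [22]). If $f$ is a real multilinear polynomial of degree at most $t$ in independent Bernoulli variables of mean $1/q$, then $\mathbb Ef^4\le B^{2t}(\mathbb Ef^2)^2$.

**Lemma 8.** If $\delta$ is small enough in terms of $q$, then $\operatorname{Var}\|Y\|^2\le(2+o(1))\mu^2/n$.

*Proof.* Let $\mathcal P$ contain one generator of each one-dimensional subspace of $\mathbb F_q^n$ whose nonzero vectors have central Hamming weight. Put $L=|\mathcal P|$. Summing the characters indexed by $xy^\top$ over $x\ne0$ gives
$$Y=\sum_{y\in\mathcal P}\xi_yz_y,\qquad \xi_y=q^k1_{\{Gy=0\}}-1,\qquad z_y=b_1(\operatorname{wt}y)\,u_{\operatorname{supp}y}.$$
Each $\xi_y$ has mean zero and variance $q^k-1$. It is independent of any collection of variables $\xi_{y'}$ whose indices do not span $y$.

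The matrix $\Sigma=(q^k-1)\sum_yz_yz_y^\top$ has trace $\mu$, annihilates $\mathbf 1$, and is invariant under coordinate permutations. Hence $\operatorname{tr}(\Sigma^2)=\mu^2/(n-1)$. Now expand
$$\mathbb E\|Y\|^4=\sum_{y_1,\dots,y_4\in\mathcal P}\langle z_{y_1},z_{y_2}\rangle\langle z_{y_3},z_{y_4}\rangle\,\mathbb E[\xi_{y_1}\xi_{y_2}\xi_{y_3}\xi_{y_4}].$$
The quadruples consisting of two distinct vectors, each occurring twice, contribute at most
$$\mu^2+2\operatorname{tr}(\Sigma^2)=\mu^2\Big(1+\frac2{n-1}\Big).$$
We show that all other quadruples contribute at most $e^{-\Omega(n)}\mu^2$. We need only consider those in which each entry lies in the span of the other three. They span a space of dimension $d\le3$.

For large $n$, each central weight occurs at least $e^{-\eta n}L$ times in $\mathcal P$, where $\eta=\eta(\delta)\to0$ as $\delta\to0$. Since $\|z_y\|$ depends only on the weight, $\|z_y\|^2\le2e^{\eta n}\mu/(q^kL)$. Expanding the product gives $|\mathbb E[\xi_{y_1}\cdots\xi_{y_4}]|\le16q^{(4-d)k}$. So each quadruple contributes at most
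$$64\,e^{2\eta n}\,q^{(2-d)k}\,\mu^2/L^2.\tag{7}$$

*Case $d=1$.* There are $L$ quadruples. By Lemma 6, $q^k/L\le e^{-cn}$ for some $c>0$ independent of $\delta$.

*Case $d=2$.* The remaining quadruples contain three distinct members of $\mathcal P$. They therefore contain two, $y$ and $y'$, such that $y+\alpha y'$ has central weight for some $\alpha\ne0$. Given $y$ and $y'$, there are $O(1)$ quadruples.

For independent uniform vectors of given central weights, the mean weight of $y+\alpha y'$ is
$$\Big(2\theta-\frac q{q-1}\theta^2+O(\delta)\Big)n.$$
Since $\theta<1-1/q$, we have $2\theta-q\theta^2/(q-1)>\theta$. Apply Hoeffding's inequalities to the overlap of the supports and to the number of cancellations. For small $\delta$, the weight is central with probability at most $e^{-cn}$, where $c>0$ is independent of $\delta$. This case thus has $O(e^{-cn}L^2)$ quadruples.

*Case $d=3$.* The linear relation among the four vectors is unique up to scaling, and all its coefficients are nonzero. The number of quadruples is therefore at most the number of solutions of $y_1+y_2+y_3+y_4=0$ in vectors of central weight. This number is $\mathbb Ef^4$, where $x\in\mathbb F_q^n$ is uniform and
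$$f(x)=\sum_{\operatorname{wt}y\text{ central}}\chi(x\cdot y)=\sum_{|R|\text{ central}}\ \prod_{i\in R}\big(q1_{\{x_i=0\}}-1\big).$$
We have $\mathbb Ef^2=(q-1)L$. By Theorem 6 and Lemma 6,
$$\mathbb Ef^4\le B^{2(\theta+\delta)n}(q-1)^2L^2\le e^{-cn}q^kL^2$$
for small $\delta$, again with $c>0$ independent of $\delta$.

In each case, (7) bounds the total contribution by $O(e^{(2\eta-c)n}\mu^2)$. Choose $\delta$ so that $2\eta<c$. ∎

**Theorem 7.** Fix $q$, and let $k=n/2+o(n)$. All but a proportion at most $(2+o(1))/n$ of the linear $[n,k]_q$ codes $\mathcal C$ satisfy
$$\sum_{i=1}^n\big(T_i(\mathcal C)-k\big)^2=\Big(\frac{1+q^{-1/2}}2\Big)^{n+o(n)}.$$
In particular, the proportion of recovery balanced $[n,k]_q$ codes is at most $(2+o(1))/n$.

*Proof.* Fix $\delta$ as in Lemma 8. By Chebyshev's inequality, $\|Y\|^2<4\mu/n$ has probability at most $(2+o(1))/n$. By Lemma 7 and Markov's inequality, $\|\Delta-Y\|^2>\mu/n$ has probability $e^{-\Omega(n)}$, and $\|\Delta\|^2>n^2\mu$ has probability $O(n^{-2})$. Outside these events,
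$$\mu/n\le\|\Delta\|^2\le n^2\mu,\qquad \mu=\lambda^{n+o(n)}.$$
Finally, $G$ has rank $k$ with probability at least $1-q^{k-n}$. Conditioned on this, it generates a uniformly random $[n,k]_q$ code. ∎

**Corollary 1.** For fixed $q$, at most a proportion $(2+o(1))/n$ of all linear codes in $\mathbb F_q^n$ are recovery balanced.

*Proof.* The number of $k$-dimensional subspaces lies between $q^{k(n-k)}$ and $4q^{k(n-k)}$. Those with $|k-n/2|>\sqrt n$ thus form a proportion $O(nq^{-n})$. For the remaining dimensions, apply Theorem 7 to the value $k=k(n)$ with the largest proportion of recovery balanced codes. ∎

**Remark 3.** We do not expect the bound $(2+o(1))/n$ to be sharp. Codes whose rate is bounded away from $1/2$ are not covered by Theorem 7.
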